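# Discretized Diffusion Models Lower the Intrinsic Dimension of Self-similar Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent guarantees for score-based diffusion models depend on the intrinsic dimension of the data and apply to fractal supports. We ask what the intrinsic dimension of the *generated* distribution is. Let $\mu$ be the uniform measure on any strongly separated self-similar set in $\mathbb R^D$, of dimension $d$. We run the exponential integrator, or DDPM, with exact scores on a geometric partition of relative step size $\kappa$. For every sufficiently small $\kappa$, the zero-noise output has the same support as $\mu$, but it is singular to $\mu$ and has dimension $d-c_\star\kappa^2+O(\kappa^{5/2})$. The constant $c_\star$ is given by a formula, does not depend on the ambient dimension, and is always strictly positive. It also determines the cost of early stopping. If $N\sim\tau\log^{3/2}(1/\delta)$ steps are used to reach noise level $\delta\to0$, the total variation error converges to $2\Phi(\sqrt{c_\star}/(2\tau))-1$. Thus order $\log^{3/2}(1/\delta)$ steps are necessary and sufficient for these samplers.

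## 1 Introduction

Score-based diffusion models (Ho et al., 2020; Song et al., 2021) generate samples by discretizing the time reversal of a noising process. Their discretization error adapts to low-dimensional structure (Li and Yan, 2024; Huang et al., 2024; Potaptchik et al., 2024; Aghapour and Bayraktar, 2026). On the statistical side, Chakraborty, Berthet and Bartlett (2026) obtain rates governed by a $(p,q)$-Wasserstein dimension, which extends that of Weed and Bach (2019). Their examples include self-similar sets, and their sampler is an exponential integrator on a geometric partition.

These results treat the dimension as an input and do not say whether the sampler preserves it. Recovery of the *support* is known in continuous time (Pidstrigach, 2022), and Alieva et al. (2026) prove it for geometric steps on manifolds. However, a measure can have smaller dimension than its support. Achilli et al. (2024) describe a loss of dimension caused by memorizing a finite sample. The effect studied here persists with infinite data and exact scores.

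A related question concerns the early stopping level $\delta$. Path-space analyses bound the discretization error by a multiple of $\kappa\log(1/\delta)$ and so ask for order $\log^2(1/\delta)$ steps (Benton et al., 2024; Chakraborty et al., 2026). Jain and Zhang (2025) reduce this to $\log^{3/2}(1/\delta)$ for general data, with a sampler that alternates deterministic and noising steps. The lower bounds known to us concern path laws, or the dependence on dimension and accuracy. We know of none that identifies the power of $\log(1/\delta)$ required by the output law.

### 1.1 Contributions

- We prove a strict dimension drop on every strongly separated self-similar set and find its leading term (Theorem 4). Rotations, unequal contraction ratios and integer values of $d$ are allowed.
- We show that the lower Wasserstein dimension detects the drop, while the $(p,q)$-Wasserstein dimension does not (Corollary 5).
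- We find the exact limiting total variation error as a function of the number of steps (Theorem 6). This gives matching upper and lower bounds of order $\log^{3/2}(1/\delta)$, including the constant.

### 1.2 Organization

Section 2 gives an example. Sections 3 and 4 describe the samplers and the notions of dimension. Section 5 states the results and outlines their proofs, and Section 6 concludes. Complete proofs are in the appendices.

## 2 A Motivating Example

A uniform point of the middle-thirds Cantor set is a sequence of fair choices between left and right. The reverse process makes the $n$-th choice at noise variance about $9^{-n}$. A geometric partition spends order $1/\kappa$ steps there, each with weak error of order $\kappa^2$. One therefore expects a bias of order $\kappa$ in each choice, however large $n$ is, and an entropy loss of order $\kappa^2$ per choice.

This is only a heuristic, because the errors have both signs and might cancel. For the first choice they do cancel, by symmetry. The main difficulty is to prove that no set in our class makes them cancel at all fine scales.

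## 3 Background

### 3.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\varphi_t$ for the density of $\mathcal N(0,tI_D)$. The standard Gaussian law is $\gamma_D$, the variables $Z,Z_k$ are independent draws from it, and $\Phi$ is the standard normal distribution function. Constants $c,C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $D$, on the data in Assumptions 1 and 2, and on moment exponents. They do not depend on $\kappa$ or on the step index.

### 3.2 Score-based Diffusion Samplers

**Forward Process.** After a deterministic rescaling, the Ornstein–Uhlenbeck forward process has marginals $P_t=\operatorname{Law}(X+\sqrt tZ)$, where $X\sim\mu$. Let $p_t$ be the density of $P_t$, and put
$$L_t(y,x)=\varphi_t(y-x)/p_t(y),\qquad \pi_{t,y}(dx)=L_t(y,x)\,\mu(dx).$$
The posterior $\pi_{t,y}$ has mean $m_t(y)=y+t\nabla\log p_t(y)$ and covariance $\Sigma_t(y)=t\nabla m_t(y)$.

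**Reverse Process.** Given $t_0>t_1>\cdots$, let $h_k=1-t_{k+1}/t_k$. The exact reverse step from $y$ is
$$Y^\circ=y+h_k(X-y)+\sqrt{h_k(1-h_k)t_k}\,Z,\qquad X\sim\pi_{t_k,y}.$$
We study its approximations with scalar coefficients,
$$Y_{k+1}=Y_k+\alpha_k\big(m_{t_k}(Y_k)-Y_k\big)+\sqrt{\rho_kt_k}\,Z_k. \tag{1}$$

## 4 Intrinsic Dimension

**Definition 1 (Local dimensions).** The lower and upper local dimensions of $\nu$ at $x$ are the $\liminf$ and $\limsup$ of $\log\nu(B(x,\epsilon))/\log\epsilon$ as $\epsilon\downarrow0$. Their essential suprema are the Hausdorff and packing dimensions of $\nu$.

**Definition 2 (Wasserstein dimensions; Weed and Bach, 2019; Chakraborty et al., 2026).** Let $\mathscr N_\epsilon(\nu,\eta)$ be the least number of $\epsilon$-balls covering mass $1-\eta$. Then
$$d_*(\nu)=\lim_{\eta\downarrow0}\liminf_{\epsilon\downarrow0}\frac{\log\mathscr N_\epsilon(\nu,\eta)}{\log(1/\epsilon)},\qquad d^\star_{p,q}(\nu)=\inf\Big\{s>2p:\limsup_{\epsilon\downarrow0}\frac{\log\mathscr N_\epsilon\big(\nu,\epsilon^{\frac{spq}{(q-p)(s-2p)}}\big)}{\log(1/\epsilon)}\le s\Big\}.$$

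## 5 Theoretical Analyses

### 5.1 Assumptions

**Assumption 1.** The nonempty compact set $K\subset\mathbb R^D$ is the disjoint union of $S_i(K)$ over finitely many, and at least two, similarities $S_i$ with ratios $\lambda_i\in(0,1)$. The number $d$ solves $\sum_i\lambda_i^d=1$, and $\mu$ is normalized $d$-dimensional Hausdorff measure on $K$.

For a word $w=i_1\cdots i_n$, write $S_w=S_{i_1}\circ\cdots\circ S_{i_n}$, $K_w=S_w(K)$, $\lambda_w=\prod_j\lambda_{i_j}$ and $\mu_w=\mu(K_w)=\lambda_w^d$. Let $\langle f\rangle_w$ be the $\mu$-average of $f$ over the cylinder $K_w$. We use the standard facts that $\operatorname{dist}(K_w,K\setminus K_w)\gtrsim\lambda_w$ and that $\mu(B(x,\epsilon))\asymp\epsilon^d$ for $x\in K$ and $\epsilon\le1$ (Hutchinson, 1981).

**Assumption 2.** There are constants $C_0>0$ and $\theta_1,\theta_2\in\mathbb R$ such that, for all small $\kappa$ and all $k$, we have $1/C_0\le t_0\le1$, $\kappa/2\le h_k\le2\kappa$, $|h_k-\kappa|\le C_0\kappa(\kappa+t_k)$ and
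$$|\alpha_k-h_k-\theta_1\kappa^2|+|\rho_k-h_k(1-h_k)-\theta_2\kappa^2|\le C_0\kappa^2(\kappa+t_k).$$

**Proposition 3.** Consider an Ornstein–Uhlenbeck process with positive $C^1$ rate $\beta$, and forward times $u_k=u_0(1+\kappa)^{-k}$ with $u_0$ small and bounded away from zero. The exponential integrator of Chakraborty et al. (2026) satisfies Assumption 2 with $(\theta_1,\theta_2)=(0,1)$. DDPM satisfies it with $(\theta_1,\theta_2)=(0,0)$.

### 5.2 Main Results

**Theorem 4 (Dimension drop).** Under Assumptions 1 and 2, there are $c_\star,\kappa_0,C>0$ such that the following holds for $\kappa\le\kappa_0$ and every law of $Y_0$. The iterates (1) converge almost surely, and the law $\nu_\kappa$ of the limit has support $K$. At $\nu_\kappa$-almost every point, both local dimensions of $\nu_\kappa$ lie within $C\kappa^{5/2}$ of
$$d-c_\star\kappa^2 .$$
In particular, the Hausdorff and packing dimensions of $\nu_\kappa$ are smaller than $d$, and $\nu_\kappa\perp\mu$.

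**Corollary 5.** If moreover $Y_0\sim P_{t_0}$, then $d_*(\nu_\kappa)=d-c_\star\kappa^2+O(\kappa^{5/2})$, whereas $d^\star_{p,q}(\nu_\kappa)=d^\star_{p,q}(\mu)=\max\{d,2p\}$ for all $1\le p<q$.

**Theorem 6 (Cost of early stopping).** In the setting of Theorem 4, let $Y_0\sim P_{t_0}$, $Q_N=\operatorname{Law}(Y_N)$ and $\delta=t_N$.

(a) For all $N$ and $\kappa\le\kappa_0$, $\ \operatorname{TV}(Q_N,P_\delta)\ge1-C\delta^{\kappa^2/C}$.

(b) Suppose that $N$ and $\kappa\le\kappa_0$ vary so that $\delta\to0$ and $N/\log^{3/2}(1/\delta)\to\tau\in[0,\infty]$. Then
$$\operatorname{TV}(Q_N,P_\delta)\longrightarrow2\Phi\Big(\frac{\sqrt{c_\star}}{2\tau}\Big)-1 .$$

**Choice of Coefficients and Initialization.** Since $\theta_1,\theta_2$ are arbitrary, no constant second-order retuning of the drift or noise removes the drop. Since $Y_0$ is arbitrary in Theorem 4, the diffusion horizon and the large-noise steps are irrelevant there. In Theorem 6(b), an initialization error of $o(1)$ in total variation does not change the limit.

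**Comparison with Wasserstein Guarantees.** Chakraborty et al. (2026) take $\kappa$ and $\delta$ to be negative powers of the sample size, so that $\kappa^2\log(1/\delta)\to0$. Our results do not conflict with theirs. They show that lowering $\delta$ at fixed $\kappa$ makes the output singular, even with exact scores.

### 5.3 Proof Sketch of the Main Results

#### 5.3.1 Distance to the Support

Let $r_t(y)=1+\operatorname{dist}(y,K)/\sqrt t$ and $r_k=r_{t_k}(Y_k)$.

**Lemma 7.** There is $c_0>0$ with the following property. For every $A\ge1$, all $\kappa$ small in terms of $A$, and all $j\le k$, conditionally on $Y_j$,
$$\|r_k\|_{L^A}\lesssim1+(t_k/t_j)^{c_0}r_j,\qquad\|Y_k-Y_j\|_{L^A}\lesssim\sqrt{t_j}\,r_j .$$

The obstacle is the set of points with several nearest neighbours in $K$, where the drift need not point towards $K$. Alieva et al. (2026) meet this obstacle on manifolds and treat it by semialgebraic estimates. They also use a Lyapunov function built from $p_t$ in continuous time. We bound the time spent near such points by the growth of differential entropy.

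#### 5.3.2 The Bias at One Scale

The leading error of one step is described by the operator
$$\mathcal A_tF=\theta_1\langle m_t-y,\nabla F\rangle+\tfrac12\langle\theta_2tI-\Sigma_t,\nabla^2F\rangle .$$
Differentiation gives $\mathcal A_tL_t(\cdot,x)=L_t\,g_t$, where
$$g_t(y,x)=\theta_1\frac{\langle m-y,x-m\rangle}t+\frac12\Big\langle\theta_2I-\frac\Sigma t,\ \frac{(x-m)(x-m)^\top-\Sigma}t\Big\rangle \tag{2}$$
with $m=m_t(y)$ and $\Sigma=\Sigma_t(y)$. Define
$$G_t(x)=\mathbb E\,g_t(x+\sqrt tZ,x),\qquad\Gamma(w,i)=\int_0^\infty\big(\langle G_t\rangle_{wi}-\langle G_t\rangle_w\big)\frac{dt}t .$$

**Theorem 8.** The function $\Gamma$ is well defined and bounded. If $Y_0\sim P_{t_0}$ and $\kappa$ is small, then uniformly over all words $w$ and letters $i$,
$$\frac{\nu_\kappa(K_{wi})}{\nu_\kappa(K_w)}=\mu_i\Big(1+\kappa\,\Gamma(w,i)+O\big(\kappa^{3/2}+\kappa\lambda_w^{1/4}\big)\Big).$$

The proof uses the weak error method of Talay and Tubaro (1990). For diffusion models, see Hurault et al. (2026) on leading-order discretization errors and Giapitzakis et al. (2026) on testing against posterior expectations. The new requirement here is a *relative* error bound that is uniform over arbitrarily small cylinders.

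#### 5.3.3 The Bias Does Not Vanish

Let $V(w)=\sum_i\mu_i\Gamma(w,i)^2$ and $\bar\lambda=\max_i\lambda_i$.

**Theorem 9.** There is $\sigma>0$ such that $\sum_{|w|=n}\mu_wV(vw)=\sigma^2+O(\bar\lambda^n)$, uniformly over words $v$.

The constant in the main results is
$$c_\star=\frac{\sigma^2}{2\chi},\qquad\chi=\sum_i\mu_i\log(1/\lambda_i).$$
For $x\in K$, formula (2) depends on $y$ only through its projection onto the affine hull of $K$. Hence $c_\star$ does not depend on the ambient dimension, although $\kappa_0$ may.

The strategy for positivity comes from the dimension drop of harmonic measure on Cantor sets (Carleson, 1985; Makarov and Volberg, 1986): absence of a drop forces a functional equation, which is then continued off the set. Here we show that the influence of neighbouring cylinders is real analytic, and that it blows up at a point equidistant from two cylinders. The functional equation would force it to remain bounded there.

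## 6 Conclusions

On strongly separated self-similar data, the standard stochastic samplers recover the support but concentrate on a part of it with smaller dimension. One constant governs both this loss and the number of steps needed under early stopping. The results assume exact scores, small steps and asymptotically geometric partitions, and the proof gives no numerical lower bound on $c_\star$. Large steps, other partitions, overlapping cylinders and deterministic samplers are not treated.

# Appendices

## A Preliminary Estimates

### A.1 Proof of Proposition 3

Let $B(u)=\int_0^u\beta$. Multiplying the forward process by $e^{B(u)}$ gives the law $P_t$ with $t=e^{2B(u)}-1$. Since $d\log t/d\log u=1+O(u)$, the conditions on $h_k$ hold.

Put $b=B(u_k)-B(u_{k+1})=O(\kappa t_k)$. The exponential integrator is
$$\hat Y_{k+1}=e^b\hat Y_k+2(e^b-1)s+\sqrt{e^{2b}-1}\,Z_k,$$
where $s=e^{B(u_k)}\nabla\log p_{t_k}(Y_k)$ and $Y_k=e^{B(u_k)}\hat Y_k$. This is (1) with $\rho_k=h_k$ and $\alpha_k=2h_k/(1+e^{-b})$. DDPM replaces $X$ by $m_{t_k}(y)$ in $Y^\circ$, so it has $\alpha_k=h_k$ and $\rho_k=h_k(1-h_k)$. ∎

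### A.2 The Posterior

In Appendices A–C we take $t\le1$ and $x\in K$ unless stated otherwise. We write $z=(y-x)/\sqrt t$ and $r=r_t(y)\le1+|z|$. Let $\mathcal Z_t(y)=t^{-d/2}\int e^{-|z|^2/2}\mu(dx)$.

**Lemma 10.** For every $n\ge0$:

(a) $\int|z|^n\,\pi_{t,y}(dx)\lesssim r^n$.

(b) $t^{-d/2}e^{-|z|^2/2}\lesssim L_t(y,x)\lesssim t^{-d/2}r^{d+n}(1+|z|)^{-n}$.

(c) For a suitable $C$, the function $U_t=C-\log\mathcal Z_t$ satisfies $1\le U_t\asymp r^2$.

*Proof.* Regularity of $\mu$ gives $\int e^{-|z|^2/4}d\mu\lesssim t^{d/2}$. Using also the ball of radius $\sqrt t/r$ about a nearest point of $K$, we get
$$r^{-d}e^{-(r-1)^2/2}\lesssim\mathcal Z_t\lesssim e^{-(r-1)^2/4}.$$
This proves (c). Since $L_t=t^{-d/2}e^{-|z|^2/2}/\mathcal Z_t$, it also proves the lower bound in (b). Moreover, $L_t\lesssim t^{-d/2}r^d$ everywhere on $K$, and $L_t\lesssim t^{-d/2}|z|^de^{-3|z|^2/8}$ when $|z|\ge2r$. Splitting at $|z|=2r$ proves the remaining claims. ∎

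We have $\sqrt t\nabla_yL=L\cdot(\int z\,d\pi-z)$ and $t\partial_tL=\frac12L\cdot(|z|^2-\int|z|^2d\pi)$. Induction and Lemma 10(a) give the following fact.

**(P)** Any product of the operators $\sqrt t\,\partial_{y_i}$ and $t\partial_t$, applied to $L$, equals $L$ times a polynomial in $z$ and the posterior moments of $z$. It is therefore $O(L(1+|z|)^n)$ for some $n$.

The function $g_t$ is such a polynomial. Thus $G_t$, $t\partial_tG_t$ and $\sqrt t\nabla G_t$ are bounded within distance $\sqrt t$ of $K$. For $x,x'\in K$ this gives
$$|G_t(x)|+|t\partial_tG_t(x)|\lesssim1,\qquad|G_t(x)-G_t(x')|\lesssim|x-x'|/\sqrt t. \tag{3}$$
The second bound also holds for $t\ge1$. This follows from (2), since then $m,\Sigma=O(1)$ and their gradients are $O(1/t)$.

### A.3 One Step

Let $\mathcal D_kF(y)=\mathbb E[F(Y_{k+1})\mid Y_k=y]-\mathbb EF(Y^\circ)$, and define the weight
$$W_t(y,x)=t^{-d/2}r^A(1+|z|)^{-d-1}.$$

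**Lemma 11.** Fix $n$, let $A$ be large in terms of $n$, and put $t=t_k$. Let $\varpi$ be a finite measure on $K$. Suppose that $F$ is smooth and that, everywhere,
$$t^{j/2}|\nabla^jF|\le\int L_{t_{k+1}}(\cdot,x)(1+|z|)^n\,\varpi(dx)\qquad(j=1,2).$$
Then $|\mathcal D_kF|\lesssim\kappa^2\int W_t\,d\varpi$. If the hypothesis also holds for $j=3,4$, then
$$|\mathcal D_kF-\kappa^2\mathcal A_tF|\lesssim\kappa^2(\kappa+t)\int W_t\,d\varpi .$$

*Proof.* Drop the index $k$. Let $\zeta=(X-y)/\sqrt t$ with $X\sim\pi_{t,y}$, and let $\bar\zeta=\mathbb E\zeta$. The function $f_s(\xi)=\mathbb EF(y+\sqrt t(\xi+\sqrt sZ))$ solves $\partial_sf_s=\frac12\Delta f_s$, and
$$\mathcal DF(y)=f_\rho(\alpha\bar\zeta)-\mathbb Ef_{h(1-h)}(h\zeta).$$
Shifting $y$ by $\sqrt t\xi$ changes $r$ and $1+|z|$ by factors of at most $1+|\xi|$. By Lemma 10(b), for $s\le1$ and some $n'$,
$$|\nabla^jf_s(\xi)|\lesssim(1+|\xi|)^{n'}\int t^{-d/2}r^{n'}(1+|z|)^{-d-1}d\varpi .$$
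Expand both terms of $\mathcal DF$ about $(s,\xi)=(h(1-h),h\bar\zeta)$, with integral remainders. This gives
$$\mathcal DF(y)=(\alpha-h)\langle\bar\zeta,\nabla f_\bullet\rangle+\frac{\rho-h(1-h)}2\Delta f_\bullet-\frac{h^2}2\mathbb E\big\langle(\zeta-\bar\zeta)^{\otimes2},\nabla^2f_\bullet\big\rangle .$$
Each $\bullet$ denotes an average over points with $s\lesssim\kappa$ and $|\xi|\lesssim\kappa(|\zeta|+|\bar\zeta|)$. Lemma 10(a) gives the first claim. Moving these points to $(0,0)$ produces an error with one more factor $\kappa$ and at most two more derivatives. Assumption 2 then gives the second claim. ∎

Only finitely many values of $n$ occur below, so one large $A$ serves for all of them.

The density of $Y^\circ$ is $p_{t_{k+1}}(y')\varphi_{t_k-t_{k+1}}(y-y')/p_{t_k}(y)$. Multiplying it by $L_{t_{k+1}}(y',x)$ gives $L_{t_k}(y,x)$ times a Brownian bridge density. Hence
$$\mathbb E\Big[L_{t_{k+1}}(Y^\circ,x)\,\phi\Big(\frac{Y^\circ-x}{\sqrt{t_{k+1}}}\Big)\Big]=L_{t_k}(y,x)\,\mathbb E\phi\big(\sqrt{1-h_k}\,z+\sqrt{h_k}\,Z\big). \tag{4}$$

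## B Proof of Lemma 7

**Drift.** Write $U_k=U_{t_k}(Y_k)$. With $\zeta$ as above at $(t_k,Y_k)$, let $M_k=\int|\zeta|^2d\pi$ and $T_k=M_k-|\bar\zeta|^2=\operatorname{tr}\Sigma_{t_k}(Y_k)/t_k$. Since $M_k\ge(r_k-1)^2$, Lemma 10 gives $1+M_k\asymp U_k$. With $\xi=\alpha_k\bar\zeta+\sqrt{\rho_k}Z_k$,
$$e^{U_k-U_{k+1}}=(1-h_k)^{-d/2}\int\exp\Big(\frac{|\zeta|^2}2-\frac{|\zeta-\xi|^2}{2(1-h_k)}\Big)d\pi .$$
By Jensen's inequality,
$$U_{k+1}\le U_k+R,\qquad R=\frac{h_kM_k-2\langle\bar\zeta,\xi\rangle+|\xi|^2}{2(1-h_k)} .$$
Given $Y_k$, the mean of $R$ is $\frac{h_k}2(2T_k-M_k)+O(\kappa+\kappa^2M_k)$. Each of its $L^b$ norms, $b<\infty$, is $O(\kappa U_k+\sqrt{\kappa U_k})$. For each integer $n\ge1$ and small $\kappa$, the binomial formula gives
$$\mathbb E[U_{k+1}^n\mid Y_k]\le(1-cn\kappa)U_k^n+C_n\kappa(1+T_k)U_k^{n-1}, \tag{5}$$
with $c$ independent of $n$.

Condition on $Y_j$, and put $u=U_j$ and $J=\lceil1/\kappa\rceil$. Since $T_k\lesssim U_k$, (5) and (1) give
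$$\mathbb EU_k^n\lesssim u^n,\qquad\mathbb E|Y_k-Y_j|^2\lesssim t_ju\qquad(j\le k\le j+J). \tag{6}$$

**Entropy.** For $k>j$, let $\mathcal H_k$ be the differential entropy of $Y_k/\sqrt{t_j}$. The map $\Psi_k=(1-\alpha_k)\mathrm{id}+\alpha_km_{t_k}$ has positive definite Jacobian $(1-\alpha_k)I+\alpha_k\Sigma_{t_k}/t_k$, so it is injective. Bounding the determinant gives
$$\mathcal H_{k+1}\ge\mathcal H\big(\Psi_k(Y_k)/\sqrt{t_j}\big)\ge\mathcal H_k+D\log(1-\alpha_k)+\mathbb E\log(1+\alpha_kT_k). \tag{7}$$
The entropy power inequality states that $e^{2\mathcal H/D}$ is superadditive over independent summands (Cover and Thomas, 2006). Within the window it gives $e^{2\mathcal H_{k+1}/D}\ge(1-\alpha_k)^2e^{2\mathcal H_k/D}+c\kappa$. Hence $e^{2\mathcal H_k/D}\gtrsim\kappa(k-j)$.

At $j'=j+\lceil J/\sqrt u\rceil$ we therefore have $\mathcal H_{j'}\ge-C\log(2u)$. By (6), $\mathcal H_{j+J}\le C\log(2u)$. Sum (7) between these two indices and apply Markov's inequality:
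$$\kappa\sum_{k=j}^{j+J-1}\mathbb P(T_k>\sqrt u)\lesssim\kappa+\frac1{\sqrt u}+\frac{\kappa\log(2u)}{\log(1+\kappa\sqrt u)}\lesssim\eta:=\frac{\log(2u)}{\sqrt u}+\kappa\log\frac1\kappa .$$
For the last step, consider $\kappa\sqrt u\le1$ and $\kappa\sqrt u>1$ separately.

**Contraction.** Split according to whether $T_k\le\sqrt u$. Cauchy–Schwarz and (6) give $\kappa\sum_k\mathbb E[(1+T_k)U_k^{n-1}]\lesssim\sqrt\eta\,u^n$. Thus (5) yields, for small $\kappa$,
$$\mathbb EU_{j+J}^n\le(e^{-cn}+C_n\sqrt\eta)u^n\le e^{-cn/2}u^n+C_n' .$$
Iterating over windows, and using (6) and $t_{j+J}\asymp t_j$, proves the first claim. The exponent $c_0$ does not depend on $n$.

For the second claim, the drift terms in (1) contribute $O(\sum_{i\ge j}\kappa\sqrt{t_i}\,r_j)=O(\sqrt{t_j}\,r_j)$. The accumulated noise is Gaussian with variance $O(t_j)$. ∎

In particular, $\sum_k|Y_{k+1}-Y_k|<\infty$ almost surely, and the limit lies in $K$.

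## C The Bias at One Scale

Here $Y_0\sim P_{t_0}$ and $\nu=\nu_\kappa$. Put
$$a_k(x)=\mathbb EL_{t_k}(Y_k,x),\qquad\dot a_k=a_{k+1}-a_k,\qquad b_k(x)=\mathbb EW_{t_k}(Y_k,x).$$
Then $a_0=1$ and $b_0\lesssim1$. The measure $a_k\mu$ is the law of a posterior draw given $Y_k$. By Lemmas 7 and 10(a), it converges weakly to $\nu$. By (4), $\dot a_k(x)=\mathbb E\,\mathcal D_k[L_{t_{k+1}}(\cdot,x)](Y_k)$, so Lemma 11 and (P) give $|\dot a_k|\lesssim\kappa^2b_k$.

### C.1 Supporting Results

**Lemma 12.** For large $A$ and small $\kappa$, we have $b_k\lesssim a_k$ on $K$. Consequently,
$$|\dot a_k|\lesssim\kappa^2a_k,\qquad|\log(a_k/a_j)|\lesssim\kappa\,|\log(t_k/t_j)|. \tag{8}$$

*Proof.* Let $W_k,z_k$ denote the values at $(t_k,Y_k,x)$. For $j\le k$, put $\ell=\sqrt{t_k/t_j}$ and $\omega=1+|z_j|\ge r_j$. We claim that
$$\mathbb E[W_k\mid Y_j]\lesssim(\ell+\ell^{-d}/\omega)\,W_j. \tag{9}$$
If $|z_j|\le1$, this is immediate from Lemma 7. Otherwise, consider the event $|Y_k-Y_j|\le|Y_j-x|/2$. On it $|z_k|\ge|z_j|/(2\ell)$, so it contributes $O(\ell W_j)$.

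By Lemma 7, the complement has probability $O((r_j/\omega)^{2d+4})$. We always have $W_k\le t_k^{-d/2}r_k^{A-d-1}$. By Cauchy–Schwarz, the complement contributes at most a constant times
$$t_k^{-d/2}\big(1+(\ell^{2c_0}r_j)^{A-d-1}\big)(r_j/\omega)^{d+2}\le(\ell^{-d}/\omega+\ell)W_j,$$
provided that $A\ge d+2$ and $2c_0(A-d-1)\ge d+1$. This proves (9).

Take $J=\lceil M/\kappa\rceil$ with $M$ a large constant. For $k=j+J$, (9) gives $\mathbb E[W_k\mid Y_j]\le W_j/4$ once $\omega$ exceeds a constant. For smaller $\omega$, Lemma 10(b) gives $W_j\lesssim L_{t_j}(Y_j,x)$. Hence, for some $C_1$ and all $j\le k\le j+J$,
$$b_{j+J}\le b_j/4+C_1a_j,\qquad b_k\le C_1b_j,\qquad|a_k-a_j|\le C_1\kappa b_j .$$
Choose $C_2\ge4C_1$ with $b_0\le C_2$, and assume $C_1C_2\kappa\le1/2$. If $b_j\le C_2a_j$, then $a_k\ge a_j/2$ throughout the window, and $b_{j+J}\le C_2a_j/2\le C_2a_{j+J}$. Induction over windows finishes the proof. ∎

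**Lemma 13.** On $K$, $\ \dot a_k=\kappa^2a_k\big(G_{t_k}+O(\kappa+t_k)\big)$.

*Proof.* By (P), $\mathcal A_{t_k}(L_{t_{k+1}}-L_{t_k})=O(\kappa W_{t_k})$. Lemmas 11 and 12 therefore give
$$\dot a_k(x)=\kappa^2\,\mathbb E[(L_{t_k}g_{t_k})(Y_k,x)]+O\big(\kappa^2(\kappa+t_k)a_k(x)\big).$$
The function $\phi(z)=g_{t_k}(x+\sqrt{t_k}z,x)-G_{t_k}(x)$ has Gaussian mean zero. Its derivatives grow polynomially, uniformly in $k$ and $x$. For $j\le k$, set
$$\ell_j=\sqrt{t_k/t_j},\qquad\phi_j(z)=\mathbb E\phi\Big(\ell_jz+\sqrt{1-\ell_j^2}\,Z\Big),\qquad F_j(y)=L_{t_j}(y,x)\,\phi_j\Big(\frac{y-x}{\sqrt{t_j}}\Big).$$
We have $\mathbb EF_0(Y_0)=0$, so (4) gives
$$\mathbb EF_k(Y_k)=\sum_{j<k}\mathbb E\,\mathcal D_jF_{j+1}(Y_j). \tag{10}$$
The first two derivatives of $\phi_j$ are $O(\ell_j(1+|z|)^n)$. Since $\phi_j$ has Gaussian mean zero, it obeys a bound of the same form. By Lemmas 11 and 12, the sum in (10) is
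$$O\Big(\kappa^2\sum_{j<k}\ell_ja_j\Big)=O\Big(\kappa^2a_k\sum_{j<k}\ell_j^{1-C\kappa}\Big)=O(\kappa a_k).$$
Since $\mathbb EF_k(Y_k)=\mathbb E[L_{t_k}g_{t_k}]-a_kG_{t_k}$, the lemma follows. ∎

### C.2 Proof of Theorem 8

**Coarse scales.** For $x,x'\in K$, we claim that
$$|\dot a_k(x)-\dot a_k(x')|\lesssim\kappa^2\frac{|x-x'|}{\sqrt{t_k}}\big(a_k(x)+a_k(x')\big). \tag{11}$$
If $|x-x'|\ge\sqrt{t_k}$, use (8). Otherwise, note that $|L(x)-L(x')|\le(L(x)+L(x'))\,\big||z|^2-|z'|^2\big|$. By (P), Lemma 11 then applies to $L(\cdot,x)-L(\cdot,x')$, with $\varpi$ placing mass $C|x-x'|/\sqrt{t_k}$ at each of $x$ and $x'$. Lemma 12 gives (11).

**Fine scales.** Let $F(y)=\pi_{t,y}(K_w)$. Since $\int L\,d\mu=1$, for $j\ge1$ we have
$$\nabla^jF=\int_{K_w}\int_{K\setminus K_w}\big(L(x')\nabla^jL(x)-L(x)\nabla^jL(x')\big)\,\mu(dx')\mu(dx).$$
On this domain, $1\lesssim(\sqrt t/\lambda_w)(|z|+|z'|)$. Insert this factor and integrate out $x'$, using (P) and Lemma 10(a). The result is
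$$t^{j/2}|\nabla^jF|\lesssim\frac{\sqrt t}{\lambda_w}\int_{K_w}L\,(1+|z|)^nd\mu .$$
Lemmas 11 and 12, and the identity $\int_{K_w}G_t\,d\mu=\int p_t\,\mathcal A_tF\,dy$, now give
$$|\langle\dot a_k\rangle_w|\lesssim\kappa^2\frac{\sqrt{t_k}}{\lambda_w}\langle a_k\rangle_w,\qquad|\langle G_t\rangle_w|\lesssim\frac{\sqrt t}{\lambda_w}. \tag{12}$$

**Summation.** Let $\bar a_w=\nu(K_w)/\mu_w$. Cylinders are open and closed in $K$, so $\langle a_k\rangle_w\to\bar a_w$. Summing (12) over later steps, and (11) over earlier steps with the help of (8), gives
$$\langle a_k\rangle_w=(1+O(\kappa))\bar a_w\ \text{ if }\sqrt{t_k}\lesssim\lambda_w,\qquad a_k=(1+O(\kappa))\bar a_w\text{ on }K_w\ \text{ if }\sqrt{t_k}\asymp\lambda_w. \tag{13}$$
Put $\eta(t)=\min\{\lambda_w/\sqrt t,\sqrt t/\lambda_w\}$ and $\eta_k=\eta(t_k)$. By (8) and (13), $a_k=\bar a_w\exp(O(\kappa\log(e/\eta_k)))$ on $K_w$ for every $k$.

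Write $[f]=\langle f\rangle_{wi}-\langle f\rangle_w$. By (3) and (12), $|[G_t]|\lesssim\eta(t)$ for all $t>0$. Thus $\Gamma$ is bounded, and the range $t\ge t_0$ contributes $O(\lambda_w)$ to it. Also $\bar a_{wi}/\bar a_w-1=\sum_k[\dot a_k]/\bar a_w$. It remains to sum the errors
$$E_k=\frac{[\dot a_k]}{\bar a_w}-\kappa\int_{t_{k+1}}^{t_k}[G_t]\frac{dt}t .$$
We may bound the two terms separately by (11) and (12), or compare them by Lemma 13 and (3). Hence
$$|E_k|\lesssim\kappa^2\eta_k^{-C\kappa}\min\{\eta_k,\ \kappa\log(e/\eta_k)+t_k\}.$$
Now use $\min\{\eta,a+b\}\le\sqrt{\eta a}+\eta^{7/8}b^{1/8}$ and $t_k\le\lambda_w^2/\eta_k^2$. These give $|E_k|\lesssim\kappa^2\eta_k^{1/4}(\sqrt\kappa+\lambda_w^{1/4})$. Since $\sum_k\eta_k^{1/4}\lesssim1/\kappa$, the theorem follows. ∎

## D The Bias Does Not Vanish

### D.1 Supporting Results

For a word $v$, let $K^v=S_v^{-1}(K)\supseteq K$, and let $\mu^v$ be $\lambda_v^{-d}$ times the image of $\mu$ under $S_v^{-1}$. Then $\mu^v|_K=\mu$. Define $\pi^v,g^v,G^v$ from $\mu^v$ as before. Formula (2) is invariant under similarities, so
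$$G^v_t(x)=G_{\lambda_v^2t}(S_vx). \tag{14}$$
We now allow $x\notin K$. Define
$$H_v(x)=\int_0^\infty\big(G^v_t(x)-G_t(x)\big)\frac{dt}t,\qquad\Omega_v=\{x:\operatorname{dist}(x,K)<\operatorname{dist}(x,K^v\setminus K)\}.$$
The set $\Omega_v$ is an open neighbourhood of $K$.

In this subsection, constants may depend on $v$. For $t\le1$ and $x_0\in K^v$, bound the normalizing integral below using the ball $B(x_0,t/(1+|y|))$. This gives
$$\pi^v_{t,y}(E)\lesssim\Big(\frac{1+|y|}t\Big)^d\exp\Big(-\frac{\operatorname{dist}(y,E)^2-|y-x_0|^2}{2t}\Big). \tag{15}$$
Also, $\pi_{t,y}$ is $\pi^v_{t,y}$ conditioned on $K$. Hence, for bounded $x\in\mathbb C^D$ and $t\le1$,
$$|g^v_t(y,x)-g_t(y,x)|\lesssim t^{-2}(1+|y|)\,\pi^v_{t,y}(K^v\setminus K). \tag{16}$$

**Lemma 14.** The integral defining $H_v$ converges to a holomorphic function in a complex neighbourhood of $\Omega_v$.

*Proof.* Since $g_t$ is a polynomial in $x$, the function $G_t(x)=\int\varphi_t(y-x)g_t(y,x)\,dy$ is entire, and so is $G^v_t$. We have $|\varphi_t(y-x)|=\varphi_t(y-\operatorname{Re}x)e^{|\operatorname{Im}x|^2/2t}$. For $t\ge1$, both functions are $O(t^{-1/2})$ locally uniformly.

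For $t\le1$, take a closed ball in $\Omega_v$ and let $\operatorname{Re}x$ be near its centre. For $y$ inside the ball, (15) gives $\pi^v_{t,y}(K^v\setminus K)=O(e^{-c/t})$. Outside the ball, the Gaussian integral of $1+|y|$ is $O(e^{-c/t})$. By (16),
$$|G^v_t(x)-G_t(x)|\lesssim t^{-2}e^{-c/t+|\operatorname{Im}x|^2/2t}.$$
The integral therefore converges uniformly when $\operatorname{Im}x$ is small. ∎

**Lemma 15.** Let $x_*\in K$, and let $\mathbf e$ be a unit vector with $\langle x-x_*,\mathbf e\rangle\le0$ for all $x\in K$. Suppose that the ray $x_*+s\mathbf e$ first leaves $\Omega_v$ at $s=s_*<\infty$. Then $H_v(x_*+(s_*-\eta)\mathbf e)\gtrsim\eta^{-3}$ for small $\eta>0$.

*Proof.* Translate so that $x_*=0$, and let constants depend on the ray. Every $\zeta\in K^v\setminus K$ satisfies $|\zeta|\asymp1$ and $|\zeta|^2\ge2s_*\langle\zeta,\mathbf e\rangle$, with equality at some $\zeta^\dagger$. Let $|\xi|\le c\eta$ with $c$ small.

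At $y=(s_*-\eta)\mathbf e+\xi$, every such $\zeta$ satisfies
$$|y-\zeta|^2-|y|^2\ge\eta|\zeta|^2/s_*-2|\zeta||\xi|\gtrsim\eta .$$
At $y=(s_*+\eta)\mathbf e+\xi$, we have $|y|^2-|y-\zeta^\dagger|^2\gtrsim\eta$, while $\operatorname{dist}(y,K)^2\ge|y|^2-|\xi|^2$. Thus (15) gives
$$\pi^v_{t,(s_*-\eta)\mathbf e+\xi}(K^v\setminus K)+\pi^v_{t,(s_*+\eta)\mathbf e+\xi}(K)\lesssim t^{-d}e^{-c\eta/t}. \tag{17}$$
From now on, $x=(s_*-\eta)\mathbf e$ and expectations are over $y=x+\sqrt tZ$.

*Small and large times.* For $t\le\eta^{5/2}$, (16), (17) and a Gaussian tail bound give
$$|G^v_t(x)-G_t(x)|\lesssim t^{-2-d}e^{-c\eta^2/t}\le t^{-2-d}\exp(-ct^{-1/5}).$$
These times contribute $O(1)$ to $H_v(x)$, as do the times $t\ge1$.

*The term $G_t$.* Let $t\le1$. For $\zeta\in K$, the half-space condition gives $|y-\zeta|^2-|y|^2\ge|\zeta|^2/2-2t|Z|^2$. Integrating the tail bound (15), for the empty word and $x_0=0$, gives $|\Sigma_t(y)|\lesssim t(|Z|^2+\log(2/t))$. By (2),
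$$|G_t(x)|\lesssim t^{-1}\log(2/t). \tag{18}$$

*The term $G^v_t$.* Now let $\Sigma$ and $x+\bar m$ be the covariance and mean of $X\sim\pi^v_{t,y}$. Both are bounded, and (2) gives
$$G^v_t(x)=\frac1{2t^2}\mathbb E\big[|\Sigma|^2-\langle\bar m,\Sigma\bar m\rangle\big]+O(1/t).$$
Put $\Xi=\operatorname{Cov}(X,|X-y|^2)$. Integrating (15), with $x_0$ a nearest point to $y$, gives $|\Xi|\lesssim t\log((2+|y|)/t)$. Differentiating the posterior expectation of $|X-x|^2$ in $y$ gives
$$t\nabla\operatorname{tr}\Sigma=\Xi+2\Sigma(y-x)-2\Sigma\bar m .$$
Since $\Sigma=t\nabla\bar m$ is a Hessian, $t\operatorname{div}(\Sigma\bar m)=\langle t\nabla\operatorname{tr}\Sigma,\bar m\rangle+|\Sigma|^2$. By Gaussian integration by parts, the left side has mean $\mathbb E\langle y-x,\Sigma\bar m\rangle$. Therefore
$$2\,\mathbb E\langle\bar m,\Sigma\bar m\rangle=\mathbb E|\Sigma|^2+\mathbb E\langle\Xi+\Sigma(y-x),\bar m\rangle\le\tfrac32\mathbb E|\Sigma|^2+Ct\log(2/t).$$
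It follows that
$$G^v_t(x)\ge\frac{\mathbb E|\Sigma|^2}{8t^2}-Ct^{-1}\log(2/t). \tag{19}$$

*The main contribution.* Let $\eta^2\le t\le2\eta^2$. Consider the segments from $(s_*-\eta)\mathbf e+\xi$ to $(s_*+\eta)\mathbf e+\xi$, where $\xi\perp\mathbf e$ and $|\xi|\le c\eta$. By (17), $\pi^v_{t,y}(K)$ passes from above $3/4$ to below $1/4$ along each of them. Its gradient is $O(1/t)$, so it lies in $[1/4,3/4]$ on a length $\gtrsim t$.

At those points $|\Sigma|\gtrsim1$, because $K$ and $K^v\setminus K$ are separated. The density of $y$ there is $\gtrsim\eta^{-D}$. Hence $\mathbb E|\Sigma|^2\gtrsim\eta^{-D}\eta^{D-1}t\asymp\eta$. Integrating (18) and (19) over $\eta^{5/2}\le t\le1$ gives
$$H_v(x)\ge c\eta^{-3}-C\eta^{-5/2}\log(1/\eta).\qquad∎$$

### D.2 Proof of Theorem 9

As noted in Section 5.3.3, $\Gamma$ can be computed in the affine hull of $K$. We may therefore assume that $K$ lies in no hyperplane.

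**Existence of $\sigma$.** From (14),
$$H_{uv}=H_v+H_u\circ S_v,\qquad\Gamma(vw,i)-\Gamma(w,i)=\langle H_v\rangle_{wi}-\langle H_v\rangle_w. \tag{20}$$
By Lemma 14, the finitely many $H_i$ are holomorphic and Lipschitz on the $\epsilon_0$-neighbourhood $\mathcal O\subset\mathbb C^D$ of $K$, for some small $\epsilon_0$. Each $S_i$ contracts $\mathcal O$ into itself. Iterating the first identity in (20) shows that all $H_v$ are holomorphic on $\mathcal O$ with a common Lipschitz constant. Hence
$$|\Gamma(vw,i)-\Gamma(w,i)|\lesssim\lambda_w .$$
Taking limits along suffixes extends $\Gamma$ and $V$ to continuous functions of left-infinite words $\omega$. Define $\sigma^2$ as the mean of $V(\omega)$ when the letters are independent with law $(\mu_i)$. The estimate in Theorem 9 follows. It remains to prove that $\sigma>0$.

**A functional equation.** Suppose that $\sigma=0$. By continuity, $\Gamma(\omega,i)=0$ for every $\omega$ and $i$. Along the suffixes $v$ of $\omega$, the functions $H_v$, normalized to vanish at a fixed point of $K$, converge uniformly on $\mathcal O$. Call the holomorphic limit $H_\omega$. By (20),
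$$\langle H_\omega\rangle_{wi}-\langle H_\omega\rangle_w=-\Gamma(w,i).$$
Thus any difference $H_\omega-H_{\omega'}$ has the same average on all cylinders, and is constant on $K$. Fix $\omega$, write $H=H_\omega$, and take $\omega'=\omega v$. For every $v$ we obtain
$$H_v=H-H\circ S_v+\text{const}\quad\text{on }K. \tag{21}$$

This identity extends to $\mathcal O\cap\mathbb R^D$. Indeed, suppose that an analytic function $f$ vanishes on $K$. For $x,x'\in K_w$ we have $|\langle\nabla f(x),x'-x\rangle|\lesssim\lambda_w^2$. But $K_w$ has width $\gtrsim\lambda_w$ in every direction. Shrinking $K_w$ to $x$ gives $\nabla f=0$ on $K$. By induction, all derivatives of $f$ vanish on $K$. Every component of $\mathcal O\cap\mathbb R^D$ meets $K$, so $f=0$ there.

**A ray that remains in $\Omega_u$.** Choose a point of $K$ on a supporting hyperplane, and let $u_n$ be the first $n$ letters of its address. After applying $S_{u_n}^{-1}$, the set $K^{u_n}$ lies in a half-space whose boundary contains a point of $K$.

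Pass to a subsequence along which these points converge to some $x_*\in K$, the outer unit normals converge to some $\mathbf e$, and the last $j$ letters of $u_n$ stabilize for every $j$. If $u$ is a suffix of $u_n$, then $K^u\subseteq K^{u_n}$. Hence there are arbitrarily long words $u$ with
$$K\subseteq K^u\subseteq\mathbb H:=\{x:\langle x-x_*,\mathbf e\rangle\le0\}.$$
For these $u$, the whole ray $x_*+s\mathbf e$, $s\ge0$, lies in $\Omega_u$.

**The same ray leaves some $\Omega_v$.** Since $K$ lies in no hyperplane, some cylinder $K_w$ lies in the interior of $\mathbb H$. Let $x_w\in K_w$ be the fixed point of $S_w$, and let $O_w$ be the orthogonal part of $S_w$. Then $\langle x_*-x_w,\mathbf e\rangle>0$, and
$$S_w^{-n}x_*=x_w+\lambda_w^{-n}O_w^{-n}(x_*-x_w).$$
Along a sequence $n\to\infty$ with $O_w^n\to I$, this point leaves $\mathbb H$. So $K^v\not\subseteq\mathbb H$ for some $v=w^n$, and the ray leaves $\Omega_v$ at a finite $s_*$.

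**Contradiction.** Adding letters at the front of $v$ enlarges $K^v$ and cannot increase $s_*$. We may therefore take $u$ and $v$ so long that $S_u$ and $S_v$ map the closed segment $[x_*,x_*+s_*\mathbf e]$ into $\mathcal O$. By the extension of (21), near $x_*$,
$$H_v=H_u+H\circ S_u-H\circ S_v+\text{const}.$$
Both sides are analytic along the ray for $s<s_*$, so the identity holds there. The right side is continuous up to $s=s_*$. By Lemma 15, the left side tends to infinity. This contradiction proves $\sigma>0$. ∎

## E Proofs of the Main Results

Let $w_n=w_n(x)$ be the first $n$ letters of the address of $x\in K$. Put $\xi(w,i)=\bar a_{wi}/\bar a_w-1$, so that $\sum_i\mu_i\xi(w,i)=0$. By Theorem 8,
$$|\xi(w,i)|\lesssim\kappa,\qquad\sum_i\mu_i\xi(w,i)^2=\kappa^2\big(V(w)+O(\sqrt\kappa+\lambda_w^{1/4})\big). \tag{22}$$

### E.1 Proof of Theorem 4

Convergence was proved in Appendix B. For every initial law, $Y_1$ has a positive density, so all initial laws give mutually absolutely continuous limits. By the Besicovitch differentiation theorem, these limits have the same local dimensions almost everywhere. We may thus assume $Y_0\sim P_{t_0}$. By (22), every cylinder has positive mass, so the support is $K$.

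Let $x\sim\nu$. The sequences $\log\bar a_{w_n}$ and $\log(1/\lambda_{w_n})$ have bounded increments. Their conditional mean increments are, respectively,
$$\sum_i\mu_i(1+\xi)\log(1+\xi)=\frac{\kappa^2}2V(w_n)+O\big(\kappa^{5/2}+\kappa^2\bar\lambda^{n/4}\big)\qquad\text{and}\qquad\chi+O(\kappa).$$
Given $w_n$, the next $l$ letters are within $O(l\kappa)$ in total variation of independent letters with law $(\mu_i)$. For $l=\lceil\kappa^{-1/2}\rceil$, Theorem 9 therefore gives $\mathbb E[V(w_{n+l})\mid w_n]=\sigma^2+O(\sqrt\kappa)$.

Apply the strong law for bounded martingale differences to $V(w_n)$ along each residue class modulo $l$, and to the two sequences above. Almost surely, every limit point of
$$\frac{\log\nu(K_{w_n})}{\log\lambda_{w_n}}=d-\frac{\log\bar a_{w_n}}{\log(1/\lambda_{w_n})}$$
equals $d-c_\star\kappa^2+O(\kappa^{5/2})$. The inclusions $K\cap B(x,c\lambda_{w_n})\subseteq K_{w_n}\subseteq B(x,C\lambda_{w_n})$ transfer this to balls. For small $\kappa$, the measure $\nu$ is then carried by a set of Hausdorff dimension less than $d$, and such a set is $\mu$-null. ∎

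### E.2 Proof of Corollary 5

By Egorov's theorem, the local dimension bounds hold uniformly, with arbitrarily small slack, on sets of mass arbitrarily close to one. Counting balls gives the value of $d_*$.

Next, partition $K$ into $\asymp\epsilon^{-d}$ cylinders with $\lambda_w\asymp\epsilon$. By (22), each has $\nu$-mass $\gtrsim\epsilon^{d+C\kappa}$. The definition of $d^\star_{p,q}$ discards mass at most $\epsilon$, so it discards only $O(\epsilon^{1-d-C\kappa})=o(\epsilon^{-d})$ whole cylinders. Each $\epsilon$-ball meets boundedly many cylinders. The relevant covering numbers are therefore $\asymp\epsilon^{-d}$, for $\nu$ as for $\mu$. ∎

### E.3 Proof of Theorem 6

**Part (a).** The posterior kernel maps $Q_N$ to $a_N\mu$ and $P_\delta$ to $\mu$. Let $n$ be the largest integer with $(\min_i\lambda_i)^n\ge\sqrt\delta$. By data processing and (13),
$$1-\operatorname{TV}(Q_N,P_\delta)\le\sum_{|w|=n}\mu_w\langle a_N\rangle_w^{1/2}\lesssim\mathbb E_\mu\,\bar a_{w_n}^{1/2}.$$
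Fix a large constant $l$, and then take $\kappa$ small. We have $\sqrt{1+\xi}\le1+\xi/2-\xi^2/9$. For any $v$ and $|w|=l$, the ratio $(\bar a_{vw}/\bar a_v)^{1/2}$ is at least $1/2$, and its mean over $w$ is at most $1$. By (22) and Theorem 9,
$$\sum_{|w|=l,\ i}\mu_{wi}\Big(\frac{\bar a_{vwi}}{\bar a_v}\Big)^{1/2}\le1-\frac1{18}\sum_{|w|=l,\ i}\mu_{wi}\,\xi(vw,i)^2\le1-\frac{\sigma^2\kappa^2}{36}.$$
Multiplying over blocks of $l+1$ letters proves (a).

**Part (b).** Assumption 2 gives $\log(1/\delta)=N\kappa(1+O(\kappa))+O(1)$. If $\tau=0$, then $\kappa^2\log(1/\delta)\to\infty$ and (a) applies. Otherwise $\kappa\to0$ and $\kappa^2\log(1/\delta)\to\tau^{-2}$.

Draw $X\sim\pi_{\delta,Y_N}$ and put $z=(Y_N-X)/\sqrt\delta$. If $Y_N$ had law $P_\delta$, then $(X,z)$ would have law $\mu\otimes\gamma_D$. The same posterior kernel is used in both cases, so
$$\operatorname{TV}(Q_N,P_\delta)=\operatorname{TV}\big(\operatorname{Law}(X,z),\ \mu\otimes\gamma_D\big).$$

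We claim that $\operatorname{Law}(X,z)$ is within $O(\sqrt\kappa)$ of $(a_N\mu)\otimes\gamma_D$. The first marginals agree, so it suffices to test functions $|\phi(x,z)|\le1$ with Gaussian mean zero for each $x$. Apply (10) with $k=N$ to $\phi(x,\cdot)$, and integrate over $\mu$.

In the last step, the integrated test function is bounded by $1$. The two transition kernels differ by $O(\sqrt\kappa\,r_{N-1})$ in total variation, as one sees by comparing their Gaussian components. This step therefore contributes $O(\sqrt\kappa)$. For $j<N$, Gaussian smoothing bounds $\phi_j$ and its first two derivatives by $C\ell_j(1+|z|)/(1-\ell_j^2)$. By Lemmas 11 and 12, the other steps contribute
$$O\Big(\kappa^2\sum_{j<N}\frac{\ell_j}{1-\ell_j^2}\Big)=O(\kappa\log(1/\kappa)).$$
This proves the claim.

Let $n_*=\min\{n:\lambda_{w_n}\le\sqrt\delta\}$. By the claim and (13),
$$\operatorname{TV}(Q_N,P_\delta)=\mathbb E_\mu\big(1-\bar a_{w_{n_*}}\big)_++O(\sqrt\kappa).$$
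Under $\mu$ the letters are independent. We have $\bar a_{w_{n_*}}=\prod_{j<n_*}(1+\xi_j)$, where $\xi_j=\bar a_{w_{j+1}}/\bar a_{w_j}-1$ are martingale differences of size $O(\kappa)$. We always have $n_*\lesssim\log(1/\delta)$, and almost surely $n_*\sim\log(1/\delta)/(2\chi)$. Theorem 9 and the argument of Appendix E.1, with $l\to\infty$, give $n^{-1}\sum_{j<n}V(w_j)\to\sigma^2$ almost surely.

By (22), the predictable variation of $\sum_{j<n_*}\xi_j$ therefore converges to $s^2=c_\star/\tau^2$. The sum $\sum_{j<n_*}\xi_j^2$ has the same limit in probability, because the difference has variance $O(\kappa^4\log(1/\delta))$.

A martingale array with uniformly vanishing increments, whose predictable variation tends to $s^2$ in probability, converges in law to $\mathcal N(0,s^2)$ (Hall and Heyde, 1980, Corollary 3.1). Expanding the logarithm gives $\log\bar a_{w_{n_*}}\Rightarrow\mathcal N(-s^2/2,s^2)$. The function $u\mapsto(1-e^u)_+$ is bounded and continuous, and its mean under this law is $2\Phi(s/2)-1$. ∎
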